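# Weight for Agreement: Optimal Communication for Fault-Tolerant Asynchronous ML without a Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Byzantine-robust training usually relies on a trusted server and on delays that are independent of the data. We determine, up to logarithmic factors, how much communication is needed to train one common model without these assumptions. The adversary sees every sample and coin, schedules every message, and adaptively corrupts any fixed fraction below 1/3 of the $m$ workers. Our main result is a Byzantine agreement protocol for this model that sends $\tilde O(m^3)$ **bits** in expectation. The best previous protocol with this resilience gives $\tilde O(m^7)$ messages. Our protocol combines a weighted robust aggregator with a multiscale method for recording random walks in committees. It yields a serverless method for stochastic convex optimization that uses $\tilde O(m^3)$ messages and leaves all honest workers with the same model. A lower bound shows that the exponent 3 is optimal, even for one-dimensional linear losses.

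## 1 Introduction

Asynchronous training lets fast workers proceed without waiting for slow ones. Byzantine-robust training protects the result from workers that fail or lie. Dahan and Levy (2024) combined the two goals through weighted robust aggregation, and obtained a dimension-free excess loss that vanishes as the number of updates grows.

Their framework trusts two parts of the system. The server must be correct, since it holds the only copy of the model. The network must also be benign, with bounded delays that are independent of the samples. A single failure of the server therefore voids the guarantee.

Without a server, the workers must settle on a model themselves. They can agree approximately (El-Mhamdi et al., 2021). Exact agreement, which a server provides for free, leads to asynchronous Byzantine agreement in the *full-information model* of Ben-Or (1983). The communication needed for that problem has been known only within a wide range: at least about $m^2$ messages, and at most $\tilde O(m^7)$ near optimal resilience.

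**Contributions.**

- **Optimal communication.** We give an agreement protocol with $\tilde O(m^3)$ expected bits for every fixed Byzantine fraction below 1/3 (Theorem 4.1). It never disagrees and terminates with probability one. It uses no cryptography, private channels or shared randomness.
- **A multiscale board and a stable weighted aggregator.** The board records each local coin at polylogarithmic amortized cost, where earlier protocols pay for a reliable broadcast. The aggregator is a stable function of the observed history, so workers never exchange its internal state.
- **Serverless training.** We show that $\tilde\Theta(m^3)$ messages are sufficient and necessary for stochastic convex optimization with a common output (Theorems 4.2 and 4.3).

| Protocol | Byzantine fraction | Expected messages |
|---|---|---|
| Bracha (1987a) | $<1/3$ | $2^{O(m)}$ |
| King and Saia (2016, 2018) | $<1/400$ | $\tilde O(m^{5.5})$, with exponential computation |
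| Huang, Pettie and Zhu (2024) | $\le 1/3-\gamma$ | $\tilde O(m^7)$ |
| **This paper** | $\le 1/3-\gamma$ | $\tilde O(m^3)$, also in bits |

*Table 1: Here $\gamma>0$ is fixed. The two middle rows multiply the published latency by the $O(m^3)$ messages used when all workers reliably broadcast once.*

**Related Work.** King and Saia (2016) obtained the first polynomial protocol by recording coins on a shared board and testing them spectrally. Huang, Pettie and Zhu (2024) reached every fraction below 1/3 using fractional weights and correlation tests. We follow their approach of detecting manipulated coins statistically. Aspnes (1998) and Attiya and Censor (2008) proved nearly quadratic and quadratic lower bounds on total work. Efron (2026) nearly settled the synchronous round complexity and describes the asynchronous case as far from resolved.

For crash faults, Alistarh, Aspnes, King and Saia (2018) achieved $\tilde O(m^2)$ messages by reporting votes less often to larger groups in a tree. That is the closest precursor of our board. Committees go back to Bracha (1987b), and Mizrahi and Wattenhofer (2026) use them for asynchronous coins over secure channels. Giving up on a few honest workers in a sparse network is due to Dwork et al. (1988) and Upfal (1994). Random-walk coins are due to Aspnes and Herlihy (1990). Our treatment of changing weights uses a dyadic decomposition, as does the online robust mean estimator of Kane et al. (2024).

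## 2 Setting

We minimize $f(\mathbf x)=\mathbb E_{\mathbf z\sim\mathcal D}f(\mathbf x;\mathbf z)$ over a compact convex set $\mathcal K\subseteq\mathbb R^d$. The excess loss of an output $\hat{\mathbf x}$ is $\mathbb E f(\hat{\mathbf x})-\min_{\mathcal K}f$.

**Asynchronous Training.** There are $m$ workers connected by authenticated point-to-point channels. A *step* delivers one message. Its recipient may draw finitely many fresh samples and fair coins, change state, send messages, and produce its single output. Each worker begins with a start message addressed to itself.

**Asynchronous Byzantine Framework.** A computationally unbounded adversary sees all states, messages and past draws, and chooses the next message to deliver. At any time it may corrupt a worker and control it from then on, up to a total of $b=\lambda m$ workers. The set $\mathcal G$ of *honest* workers consists of those that are never corrupted. Only messages between honest workers must eventually be delivered.

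**Definition 2.1.** A protocol is *exact* if, against every adversary, with probability one all honest workers produce the same output. In *binary agreement* each worker also has an input in $\{\pm1\}$, and the output must be the input of some honest worker. The *cost* is the worst-case expected number of messages, or bits, sent by honest workers.

**Assumptions.** We assume $\lambda\le1/3-\gamma$ for a fixed $\gamma\in(0,1/3)$. For training, $\mathcal K$ has diameter $D$ and each $f(\cdot;\mathbf z)$ is convex with subgradients of norm at most $G$.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The entrywise product is $\circ$. We write $M[S]$ for a principal submatrix and $\operatorname{off}(M)$ for $M$ with its diagonal set to zero. The notation $\tilde O$ hides powers of $\log m$ and $1/\gamma$.

We fix the following parameters.

- $\theta=\gamma/20<1/60$, and $c$ is the least multiple of 10 with $c\ge4\theta^{-4}$.
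- $T_0=2^q$ and $J=\lceil64q^2\theta^{-3}\rceil$, for the least $q\ge1$ with $T_0\ge2^{12}\theta^{-4}mJ\ln(64m)$.
- $T=JT_0$, $\ \Gamma=\theta^2T_0/4$ and $\mu=\theta^3/(128J)$.
- $H$ is the least power of two with $H\ge2$ and $H\ge2\Lambda\sqrt m/(\theta\mu)$, where $\Lambda=1+\log_2H$.
- $\kappa=2\lceil\log_2(16mT\Lambda)\rceil$, and $\delta$ is the largest power of two not exceeding $\theta^8/(10^6m^2J)$.

Thus $T=\tilde O(m)$, $H=\tilde O(\sqrt m)$, and $\delta$ is inverse polynomial in $m$.

## 3 Weighted Robust Aggregation from History

Our protocol runs in *epochs* and maintains an approximately common *position* $y_t\in[-1,1]$. In epoch $t$, each worker $i$ contributes a number $X_{t,i}\in[-1,1]$. A weighted sum of these numbers moves the position. The workers output its sign once it is far from zero.

### 3.1 The Aggregation Rule

Honest contributions are nearly uncorrelated with each other and with the position. The rule below looks for a fractional set of at least $2m/3$ workers with this property. Let
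$$\phi(y)=\operatorname{clip}_{[0,1]}(2-4|y|),\qquad \omega(p)=\operatorname{clip}_{[0,1]}\Big(\frac{2p-1}{\theta}-1\Big).$$

**Algorithm 1: Weighted aggregator.** The input is $(y_k,X_k)_{k\le t}$, with $t\le T$.

1. Form $u_k=(y_k,\phi(y_k)X_k)$, indexed by $0,\dots,m$, and $M_k=\sum_{j\le k}\operatorname{off}(u_ju_j^\top)$.
2. Let $\mathcal W_t$ be the set of $p\in[0,1]^m$ with $\sum_ip_i\ge2m/3$ for which some matrix $P\succeq0$ satisfies
$$P_{00}=1,\qquad P_{0i}=P_{ii}=p_i\ \ (i\in[m]),\qquad\|P\circ M_k\|\le\Gamma\ \ (k\le t).$$
3. Let $p_t$ be the point of least norm in $\mathcal W_t$, and set $w_{t,i}=\omega(p_{t,i})$. If $\mathcal W_t$ is empty, set $w_t=0$.
4. Return $\langle a_t,u_t\rangle$, where $a_t=(2,\,w_t/\sqrt m)$.

### 3.2 Guarantees

**Definition 3.1.** A history $(y_t,X_t)_{t\le T}$ is *plausible* if some $V\subseteq[m]$ with $|V|\ge2m/3$ satisfies $\|M_t[V\cup\{0\}]\|\le\Gamma/2$ for all $t$. It is *full* if every $X_t$ has at least $(2/3+16\theta)m$ entries equal to $\pm1$.

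The next two statements are deterministic, and contributions outside $V$ are arbitrary. Their proofs are in Appendix B.

**Theorem 3.1 (Escape).** *Let $y_1,\dots,y_{T+1}\in[-1,1]$, and let $(y_t,X_t)_{t\le T}$ be plausible and full. Then $|y_{t+1}-\langle a_t,u_t\rangle|>\theta$ for some $t\le T$.*

In other words, a position that follows the aggregator cannot stay in $[-1,1]$.

**Lemma 3.1 (Stability).** *If each entry of a plausible history is moved by at most $\delta$ within $[-1,1]$, then each output of Algorithm 1 changes by at most $\theta/2$.*

## 4 Asynchronous Robust Training without a Server

It remains to produce a plausible and full history at a cost of $\tilde O(m)$ bits per worker per epoch. Workers ignore malformed and repeated messages. They buffer messages for subroutines they have not started, and keep serving the subroutines they have started.

### 4.1 Committees and Sparse Approximate Agreement

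For each *scale* $s\in\{1,2,4,\dots,H\}$, fix a $cs$-regular bipartite Ramanujan multigraph between the workers and $m$ *committees* $C_{1,s},\dots,C_{m,s}$. Each edge is a *seat*, and seats act as separate participants. A *quorum* is a set of more than two thirds of a committee's seats.

Appendix A gives the following property, for any set $S$ on either side of the graph:
$$\#\{\text{vertices on the other side whose fraction of edges to }S\text{ differs from }|S|/m\text{ by at least }\theta\}\le\frac{\theta^2|S|}{s}.\tag{1}$$

**Algorithm 2: Sparse approximate agreement.** Each worker has a value in $[-1,1]$. It repeats the following for $(1+\lceil\log_2m\rceil)\log_2(4/\delta)$ rounds, then returns its value.

1. At each of its $c$ seats of scale 1, enter the current value into that committee's approximate agreement, with precision $\delta/4$ (Appendix A).
2. Wait for $9c/10$ results. Discard the $c/5$ lowest and the $c/5$ highest, and adopt the midpoint of the remaining range.

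**Lemma 4.1.** *There is a* core *$\mathcal G^*\subseteq\mathcal G$, determined by $\mathcal G$, with $|\mathcal G^*|\ge(2/3+19\theta)m$ and the following property. If all core workers start Algorithm 2, they all finish, and their outputs differ by at most $\delta$. Any interval that contains the inputs of all but at most $\theta m$ core workers contains every core output. Each honest worker sends $\tilde O(1)$ bits.*

### 4.2 The Multiscale Board

A contribution cannot be sent in one message, because the scheduler would delay the values it dislikes. It is therefore built up as a random walk. Each movement by $s$ is recorded in a committee of size $cs$.

**Algorithm 3: Multiscale board.** Workers are initially *open*.

1. **Walk.** Worker $i$ starts at $Z_i=0$ and adds fair $\pm1$ coins until $|Z_i|=H$.
   - After each coin, it finds the scales $s$ at which $Z_i$ differs by $s$ from the last value written at that scale (initially 0).
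   - For each such $s$, it reliably broadcasts $Z_i$ to $C_{i,s}$ as the next numbered *record*. It flips again only after a quorum acknowledges each of these records.
   - If a coin would bring the number of records at some scale above $\kappa(H/s)^2$, the worker instead *gives up*: it writes $H$ at scale 1 and stops walking.
2. **Store.** A seat of $C_{i,s}$ serves record numbers up to $\kappa(H/s)^2+1$. It *holds* record $r$ once it has accepted records $1,\dots,r$, provided that none before $r$ equals $\pm H$. While its worker is open, it acknowledges each record it holds. When it acknowledges $\pm H$ at scale 1, it also sends a *notice* to every worker.
3. **Close.** A worker sends CLOSE to everyone once it has notices from a quorum of $C_{i,1}$ for at least $(2/3+18\theta)m$ indices $i$, or CLOSE from at least $m/3$ workers. It closes on receiving CLOSE from more than $2m/3$ workers.
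4. **Freeze.** On closing, each seat reports to its committee the number of the last record it acknowledged. It waits until it holds all the records reported by some quorum. Its *reading* is the last record it then holds, or 0 if there is none.
5. **Read.** A closed worker starts with all indices unresolved. For $s=1,2,4,\dots,H$ it does the following.
   - It requests the readings of the seats of $C_{i,s}$ for each unresolved $i$. It skips any worker that would receive more than $c/\theta$ requests. Workers answer at most $c/\theta$ requests per reader and scale.
   - When a quorum of $C_{i,s}$ has replied, it resolves $i$ to the median reply.
   - It leaves scale $s$ once at most $\theta^2m/s$ indices are unresolved.

   Indices still unresolved at the end receive the value 0.
6. **Align.** For each $i$, the worker enters its value divided by $H$ into an instance of Algorithm 2. The result is its $X_i$.

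**Lemma 4.2.** *In Algorithm 3 each honest worker sends $\tilde O(m)$ bits. If all core workers start it, each of them obtains a vector $X$, and:*

*(a) These vectors differ by at most $\delta$ in each entry.*

*(b) Each has at least $(2/3+16\theta)m$ entries equal to $\pm1$.*

*(c) There is a set $\mathcal L\subseteq\mathcal G^*$, determined by $\mathcal G$, with $|\mathcal L|\ge(2/3+18\theta)m$ and the following property. If no member of $\mathcal L$ gives up, then at every moment after some core worker finishes step 5, each of these vectors satisfies*
$$\sum_{i\in\mathcal L}|X_i-Z_i/H|\le\mu\sqrt m .$$

*Proof Sketch.* At scale $s$ a walk writes about $(H/s)^2$ records, each costing about $s^2$ messages. Every scale therefore costs $\tilde O(H^2)=\tilde O(m)$ per walk. By (1), the adversary can force a reader up to scale $s$ for only $O(m/s)$ walks, and each then has error at most $s$. Every scale therefore adds only $O(m)$ to the total error. The complete proof is in Appendix C.2.

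### 4.3 Agreement and Training

**Algorithm 4: Binary agreement.** Epochs are grouped into *phases* of $T$ epochs. A worker obtains its position for epoch 1 by running Algorithm 2 on its input. It sends each position it obtains to everyone. For $t=1,2,\dots$:

1. Once it has entered epoch $t-1$ (if $t>1$) and received positions for epoch $t$ from more than $2m/3$ workers, it *enters* epoch $t$. It sets $y_t$ to their median.
2. If $|y_t|\ge3/4$, it outputs $\operatorname{sign}(y_t)$. It still takes part in epoch $t$, but enters no later epoch.
3. It runs Algorithm 3 to obtain $X_t$.
4. Once it has the current phase's history through epoch $t$, it applies Algorithm 1. It clips the result to $[-1,1]$ and rounds it to a multiple of $\delta$. Running Algorithm 2 on this number gives its position for epoch $t+1$.

**Theorem 4.1 (Agreement with Optimal Communication).** *For $\lambda\le1/3-\gamma$, Algorithm 4 is an exact binary agreement protocol. Each honest worker sends $\tilde O(m^2)$ bits in expectation, and the total cost is $\tilde O(m^3)$ bits. This holds even if the adversary chooses the inputs and starting times adaptively.*

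**Theorem 4.2 (Serverless Training).** *For $\lambda\le1/3-\gamma$ and every $N\ge2$, there is an exact training protocol with $2N$ samples per worker and a cost of $\tilde O(m^3)$ messages, independently of $N$ and $d$. Its excess loss is*
$$O\Big(GD\sqrt{\log(mN)/N}\Big).$$

**Theorem 4.3 (Optimality).** *Fix $\lambda\in(0,1/3)$. Exact binary agreement costs $\Omega(m^3/\log m)$ messages, whatever their length. The same holds, on some distribution, for every exact training protocol whose excess loss on one-dimensional linear problems is less than $GD/4$.*

The proofs are in Appendices C.3, C.4 and D.

**Remark 4.1 (Statistical rate).** For constant $\lambda$, the order $1/\sqrt N$ matches the leading term of Dahan and Levy (2024). It cannot be improved even with a trusted server (Alistarh, Allen-Zhu and Li, 2018).

**Remark 4.2 (Other training methods).** Appendix C.4 lets the workers agree on the vectors of $m-b$ workers using $\tilde O(m^3)$ messages. The coordinate-wise median of these vectors lies in the coordinate-wise range of the honest ones. Any method that ends with nearly equal honest models, convex or not, can thus be made exact at this additional cost.

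## Conclusions and Future Work

Training one common model against a full-information asynchronous adversary takes $\tilde\Theta(m^3)$ messages, and binary agreement takes $\tilde\Theta(m^3)$ bits. Our constants and logarithmic factors are large, so the protocol is not yet practical. The cost also grows polynomially in $1/\gamma$, which leaves the case $m=3b+1$ open. For vanishing $\lambda$, neither our communication bound nor our statistical rate is claimed to be tight.

## A Standard Tools

The first two tools have $k$ participants, of which at most $\beta=\lfloor(k-1)/3\rfloor$ are faulty.

**Reliable broadcast** (Bracha, 1987a). Each participant sends $O(k)$ messages and accepts at most one value. If one correct participant accepts a value, all eventually accept it. If the sender is correct, they accept exactly the value it sent. The sender need not be a participant.

**Approximate agreement** (Abraham, Amit and Dolev, 2004). If all correct participants start with inputs in $[-1,1]$, they all obtain outputs within $\eta$ of each other. Each sends $O(k^2\log(2/\eta))$ messages. Every correct output lies in any interval that contains the inputs of at least $k-\beta$ correct participants.

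We recall the protocol to justify this form of validity. In each round a participant reliably broadcasts its value. After accepting $k-\beta$ values, it sends everyone the list of their senders. It waits for $k-\beta$ lists whose values it has all accepted. It then trims $\beta$ values from each end of its accepted values and takes the midpoint of the remaining range.

At most $\beta$ first-round values lie outside the stated interval, so trimming removes them. Any two correct participants share a list, hence at least $2\beta+1$ values, so their trimmed ranges intersect. The range of correct values therefore halves in each round.

**Ramanujan graphs** (Marcus, Spielman and Srivastava, 2015). For all $m$ and $k\ge3$, there is a $k$-regular bipartite multigraph with $m$ vertices per side whose biadjacency matrix $A$ has second singular value at most $2\sqrt{k-1}$. Hence $\|A\mathbf 1_S/k-(|S|/m)\mathbf 1\|^2\le4|S|/k$. Taking $k=cs$ gives (1).

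**Matrix Freedman inequality** (Tropp, 2011). Let $M_t$ be a symmetric $n\times n$ martingale with $M_0=0$. Suppose its increments have norm at most $R$ and its predictable quadratic variation has norm at most $\sigma^2$. Then
$$\Pr\big[\max_t\|M_t\|\ge x\big]\le2n\exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big).$$

## B Weighted Aggregator Analysis

For a plausible history, let $g$ be the indicator vector of $V\cup\{0\}$. The matrix $gg^\top$ shows that every $\mathcal W_t$ is nonempty. These sets are compact, convex and decreasing in $t$. The optimality of $p_t$ gives
$$\|p-p_t\|^2\le\|p\|^2-\|p_t\|^2\qquad(p\in\mathcal W_t).\tag{2}$$

### B.1 Proof of Theorem 3.1

**Lemma B.1.** *Let $P\succeq0$ have $P_{00}=1$ and $P_{0i}=P_{ii}=p_i$. Let $S=\{0\}\cup\{i:2p_i-1\ge\theta\}$. Then $\|M[S]\|\le(2/\theta)\|P\circ M\|$ for every symmetric $M$.*

*Proof.* Restrict all matrices to $S$, and put $p_0=1$. Write $P_{ij}=p_ip_j(1+R_{ij})$. By the Schur complement, $R\succeq0$. Also $R_{ii}=(1-p_i)/p_i<1$, so $|R_{ij}|<1$ for all $i,j$.

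Expanding $1/(1+R_{ij})$ as a geometric series writes the entrywise inverse of $P$ as $K_0-K_1$. Here $K_0$ collects the terms $R_{ij}^n/(p_ip_j)$ with $n$ even, and $K_1$ those with $n$ odd. Both are positive semidefinite by the Schur product theorem, and
$$(K_0+K_1)_{ii}=\frac1{p_i^2(1-R_{ii})}=\frac1{p_i(2p_i-1)}\le\frac2\theta .$$
Put $Q=P\circ M$, so that $M=(K_0-K_1)\circ Q$. Applying the Schur product theorem to $\|Q\|I\pm Q\succeq0$ gives $\pm M\preceq\|Q\|\,(K_0+K_1)\circ I$. ∎

Let $S_t$ be the set in Lemma B.1 for $p_t$. It contains the support of $a_t$. For $k\le t$ we have $\|M_k[S_t]\|\le2\Gamma/\theta=\theta T_0/2$. Hence, for every interval $I\subseteq[1,t]$ and every $a$ supported on $S_t$,
$$\Big|\sum_{k\in I}\langle a,u_k\rangle^2-\sum_{k\in I}\sum_ia_i^2u_{k,i}^2\Big|\le\theta T_0\|a\|^2.\tag{3}$$

**A block with nearly constant weights.** Split the history into $J$ blocks of $T_0$ epochs. The quantity $\|p_t\|^2$ is nondecreasing and lies in $[0,m]$. It therefore increases by at most $m/J$ within some block. Renumber that block as $1,\dots,T_0$, and write $a=a_{T_0}$.

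The function $\omega$ is $(2/\theta)$-Lipschitz, so (2) gives
$$\|a_{l'}-a_l\|^2\le\frac4{\theta^2m}\big(\|p_{l'}\|^2-\|p_l\|^2\big)\qquad(l\le l').\tag{4}$$
For an epoch $k$ in the block, put $k_j=2^j\lceil k/2^j\rceil$. Then $a-a_k=\sum_{j=0}^{q-1}(a_{k_{j+1}}-a_{k_j})$.

Fix $j$. The epochs with $k_j=l$ form an interval $I$ ending at $l$, and they share one value $k_{j+1}=l'\in\{l,l+2^j\}$. Split $a_{l'}-a_l$ into its parts on $S_l$ and on $S_{l'}\setminus S_l$. By (3), each part $v$ satisfies $\sum_{k\in I}\langle v,u_k\rangle^2\le2T_0\|v\|^2$. Therefore
$$\sum_{k\in I}\langle a_{l'}-a_l,u_k\rangle^2\le4T_0\|a_{l'}-a_l\|^2 .$$
The intervals $[l,l']$ have disjoint interiors. By (4), the sum of these bounds over $l$ is at most $16T_0/(\theta^2J)$. Cauchy–Schwarz over the $q$ values of $j$ now gives
$$\sum_{k=1}^{T_0}\langle a-a_k,u_k\rangle^2\le\frac{16q^2T_0}{\theta^2J}\le\frac{\theta T_0}4.\tag{5}$$

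**Growth of the position.** Write $p=p_{T_0}$ and $F_k=\{i:|X_{k,i}|=1\}$. Fullness and $\sum_ip_i\ge2m/3$ give
$$\sum_{i\in F_k}(2p_i-1)\ge m/3-(m-|F_k|)\ge16\theta m .$$
Since $\omega(x)^2\ge2x-1-2\theta$ on $[0,1]$, we get $\sum_{i\in F_k}a_i^2\ge14\theta$. Thus
$$\sum_ia_i^2u_{k,i}^2\ge4y_k^2+14\theta\,\phi(y_k)^2\ge2y_k^2+7\theta .$$
For the last inequality, either $|y_k|\le1/4$ and $\phi(y_k)=1$, or $2y_k^2\ge1/8\ge7\theta$. As $\|a\|^2\le5$, inequality (3) yields
$$\sum_{k=1}^{T_0}\langle a,u_k\rangle^2\ge2\sum_{k=1}^{T_0}y_k^2+2\theta T_0.\tag{6}$$

Suppose the theorem fails. Then
$$\langle a,u_k\rangle^2\le2y_{k+1}^2+4\langle a-a_k,u_k\rangle^2+4\theta^2$$
for every $k$. Summing and using (5), the left side of (6) is at most $2\sum_ky_k^2+2+\theta T_0+4\theta^2T_0$. This contradicts (6), since $\theta<1/60$ and $\theta T_0>4$. ∎

### B.2 Proof of Lemma 3.1

Primes refer to the perturbed history. Entries of $u_k$ move by at most $5\delta$, and entries of $M_k$ by at most $10T\delta$. Every matrix $P$ in Algorithm 1 has entries in $[-1,1]$. Hence
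$$\|P\circ(M_k-M_k')\|\le20mT\delta=\rho\Gamma/4,\qquad\text{where }\rho=320mJ\delta/\theta^2<1 .$$
In particular, $gg^\top$ meets the spectral constraints of both histories with bound $3\Gamma/4$. So if $P$ is feasible for one history, then $(1-\rho)P+\rho gg^\top$ is feasible for the other.

By convexity, $\|p_t'\|^2\le\|p_t\|^2+\rho m$. The point $(1-\rho)p_t'+\rho\mathbf 1_V$ lies in $\mathcal W_t$ and has squared norm at most $\|p_t\|^2+2\rho m$. By (2),
$$\|p_t'-p_t\|\le\sqrt{2\rho m}+\rho\sqrt m\le3\sqrt{\rho m}.$$
The output therefore changes by at most $6\sqrt{\rho m}/\theta+5\delta(2+\sqrt m)\le\theta/2$. ∎

## C Asynchronous Protocol Analysis

### C.1 Proof of Lemma 4.1

All committees in this subsection have scale 1.

**The core.** Start with $U=\emptyset$. Call a committee *sound* if corrupted workers and members of $U$ together hold at most a fraction $1/3-10\theta$ of its seats. While some honest worker outside $U$ has more than $c/10$ seats in unsound committees, add it to $U$.

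As long as $|U|\le\theta m$, property (1) allows at most $\theta^2m$ unsound committees. By (1) again, at most $\theta^4m$ workers have more than $c/10$ seats in them. These workers include all of $U$ and the next worker to be added. So $|U|\le\theta m$ throughout.

Set $\mathcal G^*=\mathcal G\setminus U$. From now on, all workers outside the core are regarded as *faulty*. They make up a fraction at most $1/3-19\theta$. Each core worker has at least $9c/10$ seats in sound committees, so by induction all core workers finish every round.

**Validity.** Let $I$ be an interval. Let $W$ be the set of core workers whose values lie outside $I$, and suppose $|W|\le\theta m$. By (1), at most $\theta^2|W|$ committees have a fraction $2\theta$ or more of their seats in $W$. Every other sound committee returns values in $I$ to all its core seats.

At most $\theta^4|W|$ workers have more than $c/10$ seats in the exceptional committees. Every other core worker receives at most $c/5$ results outside $I$, so its trimmed range lies in $I$. Thus $|W|$ at least halves in each round. It is zero after $\lceil\log_2m\rceil$ rounds and stays zero.

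**Agreement.** Suppose the core values lie in $[x,x']$. Choose one core result from each sound committee, and let $z$ be a median of these results. Those at most $z$ come from at least $(1-\theta^2)m/2$ committees, and so do those at least $z$. By (1), all but $2\theta^2m\le\theta m$ workers have more than $3c/10$ seats in each of these two groups.

Such a core worker receives more than $c/5$ results that are at most $z+\delta/4$, and more than $c/5$ that are at least $z-\delta/4$. Its trimmed range also lies in $[x,x']$. Its new value therefore lies in
$$\Big[\frac{x+z-\delta/4}2,\ \frac{x'+z+\delta/4}2\Big].$$
By validity, all core values lie in this interval $\lceil\log_2m\rceil$ rounds later. Its length is $(x'-x)/2+\delta/4$. After $\log_2(4/\delta)$ repetitions the length is at most $\delta$.

**Cost.** Each worker sends $\tilde O(1)$ messages. All our inputs are binary fractions of $\tilde O(1)$ bits. The permitted length grows by one bit with each midpoint operation, so it stays $\tilde O(1)$. ∎

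### C.2 Proof of Lemma 4.2

**Cost.** At scale $s$ a worker has $cs$ seats. Each seat sends $O(cs)$ messages per record and $cs$ reports. The total is $O(c^2s^2(\kappa H^2/s^2+1))=\tilde O(m)$, which also covers the worker's own writes. Notices and CLOSE messages add $O(cm)$.

A reader enters scale $s$ with at most $m/s$ unresolved indices, so it sends at most $cm$ requests. A worker sends at most $cm/\theta$ replies per scale. There are $\Lambda$ scales, and step 6 costs $\tilde O(m)$ bits. Every message has $\tilde O(1)$ bits.

**Termination.** Call a committee *good* if fewer than a third of its seats are faulty. By (1), at most $\theta^2m/s$ committees of scale $s$ are not good. Let $\mathcal L$ be the set of core workers $i$ for which every $C_{i,s}$ is good. Then $|\mathcal L|\ge|\mathcal G^*|-2\theta^2m\ge(2/3+18\theta)m$.

If one core worker closes, then more than $m/3$ core workers have sent CLOSE. All core workers then send CLOSE and close. If no core worker ever closed, every member of $\mathcal L$ would write $\pm H$ at scale 1, and all core seats of that committee would send notices. This would make the core close. So every core worker closes.

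In a good committee, every core seat eventually holds each record reported by a core seat. It therefore obtains a reading.

A reader skips at most $\theta m$ workers at each scale. Faulty and skipped workers together make up a fraction at most $1/3-18\theta$. By (1), they hold a third or more of the seats in at most $\theta^2m/s$ committees. Each other requested committee is good and supplies a quorum of replies. So every core reader finishes step 5. Lemma 4.1 now gives termination and (a).

**Freshness.** In a good committee, any two quorums share a core seat. Suppose a quorum ever acknowledges record $r$. Then every quorum of reports includes a core seat that acknowledged $r$ before closing. Hence *every core reading has record number at least $r$*. Also, the median of a quorum's replies lies within the range of its core replies.

**Part (b).** The first core worker to send CLOSE had quorums of notices for at least $(2/3+18\theta)m$ indices. For all but $\theta^2m$ of them, $C_{i,1}$ is good. For such an $i$, freshness and reliable broadcast imply that every core reading is the first record equal to $\pm H$. A reader that resolves $i$ at scale 1 obtains exactly that value.

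Each reader leaves at most $\theta^2m$ indices unresolved at scale 1. So at most $\theta m$ indices are left unresolved by more than $\theta m$ core readers. For the remaining indices, Lemma 4.1 applied to a one-point interval gives $X_i=\pm1$. There are at least $(2/3+16\theta)m$ of them.

**Part (c).** Let $i\in\mathcal L$, and suppose a core seat of $C_{i,s}$ takes record $r$ as its reading, where record 0 has value 0. By freshness, no quorum ever acknowledges record $r+1$. If the walk moves by $s$ from the value of record $r$, it is blocked there forever. So from the time of the reading onward, $Z_i$ stays within $s$ of it.

Let $s_j(i)$ be the scale at which core reader $j$ resolves $i$, with $s_j(i)=2H$ if it never does. From the time $j$ finishes reading, its value for $i\in\mathcal L$ is within $s_j(i)$ of $Z_i$. In particular, it is within $s_j(i)$ of the walk's final value $Z_i^\infty$. The waiting rule gives
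$$\sum_is_j(i)\le m+\sum_{s}2s\cdot\frac{\theta^2m}s\le\Lambda m.\tag{7}$$

Put $\sigma_i=(\theta m)^{-1}\sum_{j\in\mathcal G^*}s_j(i)$. At most $\theta m$ core readers have $s_j(i)>\sigma_i$. Lemma 4.1 therefore gives $|HX_i-Z_i^\infty|\le\sigma_i$. By (7), $\sum_i\sigma_i\le\Lambda m/\theta$.

Finally, once some core reader $j$ has finished, $|Z_i-Z_i^\infty|\le2s_j(i)$. Hence
$$\sum_{i\in\mathcal L}|X_i-Z_i/H|\le\frac{\Lambda m}H\Big(\frac1\theta+2\Big)\le\frac{2\Lambda m}{\theta H}\le\mu\sqrt m.\qquad∎$$

### C.3 Proof of Theorem 4.1

**Safety.** Let $t^*\le\infty$ be the first epoch in which some honest worker outputs. By induction using Lemmas 4.1 and 4.2, the following hold for each finite $t\le t^*$. All core workers send positions for epoch $t$, these positions differ by at most $\delta$, and all honest workers enter the epoch.

Faulty workers supply fewer than half of the values in any median in step 1. Each such median therefore lies in the range of the core positions.

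If $t^*$ is finite, all honest medians in epoch $t^*$ have the same sign $v$ and absolute value at least $1/2$. Then $\phi$ vanishes, and every core position for epoch $t^*+1$ equals $v$. All honest workers output $v$ by that epoch, and none enters a later one. If all honest inputs equal $v$, they all output $v$ in epoch 1.

**A reference history.** Let $\tau_t$ be the first moment at which a so-far uncorrupted worker enters epoch $t$, just before it flips a coin. Let $y_t$ be that worker's median, which also lies in the range of the core positions. The times $\tau_t$ are nondecreasing stopping times, and $y_t$ is known at $\tau_t$.

Let $Z_{t,i}$ be the sum of the coins of epoch $t$ that worker $i$ flips while uncorrupted and before $\tau_{t+1}$. Define
$$\bar u_t=\big(y_t,\ \phi(y_t)Z_t/H\big),$$
with $\bar u_t=0$ if $\tau_t=\infty$. These definitions do not depend on future corruptions.

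Each flip moves one walk by a fair sign. So each walk, and each product of two distinct walks, is a bounded martingale. By optional stopping, $\mathbb E[\bar u_t\bar u_t^\top\mid\mathcal F_{\tau_t}]$ is diagonal, with entries at most 1.

Consequently $\Delta_t=\operatorname{off}(\bar u_t\bar u_t^\top)$ is a martingale difference. We have $\|\Delta_t\|\le m+1$ and $\Delta_t^2\preceq2(m+1)\bar u_t\bar u_t^\top+2I$. Its conditional second moment is thus at most $(2m+4)I$.

**Two bad events.** Fix a phase and number its epochs $1,\dots,T$.

Call the phase *correlated* if $\|\sum_{k\le t}\Delta_k\|>\Gamma/4$ for some $t\le T$. By the matrix Freedman inequality, the conditional probability of this at the start of the phase is at most
$$2(m+1)\exp\Big(-\frac{\theta^4T_0^2}{512\cdot7mT}\Big)\le\frac1{16}.$$

Imagine that the coin sequences of all walks are sampled in advance and kept hidden. Call the phase *slow* if one of its sequences, run to completion, would make its worker give up. The records at scale $s$ form a simple random walk on $s\mathbb Z$. Its expected time to reach $\pm H$ is at most $(H/s)^2$ from any starting point. Repeated use of Markov's inequality shows that it exceeds its cap with probability at most $2^{-\kappa/2}$. A phase is therefore slow with probability at most $mT\Lambda2^{-\kappa/2}\le1/16$, independently across phases.

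**A phase with neither event succeeds.** Suppose the phase is neither correlated nor slow, and no honest worker outputs through epoch $T+1$. Let $X_t$ be the vectors obtained by one fixed core worker. The history $(y_t,X_t)$ is full by Lemma 4.2(b). We show that it is plausible.

By time $\tau_{t+1}$, some core worker has sent its position for epoch $t+1$, and so has finished reading in epoch $t$. Put $e_t=u_t-\bar u_t$. Lemma 4.2(c) gives $\sum_{i\in\mathcal L}|e_{t,i}|\le\mu\sqrt m$, and $e_{t,0}=0$. Let
$$V=\Big\{i\in\mathcal L:\ \sum_{t\le T}|e_{t,i}|\le\frac{\mu T}{\theta\sqrt m}\Big\}.$$
By Markov's inequality, $|V|\ge|\mathcal L|-\theta m\ge2m/3$.

Restrict all vectors to $V\cup\{0\}$. Cauchy–Schwarz gives $ee^\top\preceq\|e\|_1\operatorname{diag}(|e_i|)$ for every vector $e$. Hence $\|\sum_{k\le t}e_ke_k^\top\|\le\nu^2T$, where $\nu=\mu/\sqrt\theta$. Since the phase is not correlated, $\|\sum_{k\le t}\bar u_k\bar u_k^\top\|\le T+\Gamma/4\le2T$. It follows that
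$$\Big\|\sum_{k\le t}\big(u_ku_k^\top-\bar u_k\bar u_k^\top\big)\Big\|\le2\sqrt2\,\nu T+\nu^2T\le4\nu T .$$
Removing the diagonal at most doubles the norm. Thus $\|M_t[V\cup\{0\}]\|\le\Gamma/4+8\nu T\le\Gamma/2$, and the history is plausible.

Every core worker's own history is within $\delta$ of this one in each entry. By Lemma 3.1, its clipped and rounded result is within $\theta$ of $\operatorname{clip}_{[-1,1]}\langle a_t,u_t\rangle$. By Lemma 4.1 the same holds for all core positions of epoch $t+1$, and hence for $y_{t+1}$.

No honest worker outputs, so $|y_{t+1}|\le3/4+\delta$ and the clipping is inactive. Thus $|y_{t+1}-\langle a_t,u_t\rangle|\le\theta$ for all $t\le T$. This contradicts Theorem 3.1.

**Cost.** If $t^*>kT+1$, then among the first $k$ phases at least half are correlated or at least half are slow. This has probability at most $2\cdot2^k\cdot16^{-k/2}=2^{1-k}$. So the protocol terminates almost surely.

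Epoch $t$ costs each honest worker $\tilde O(m\log(t+1))$ bits, including message labels. Summing against the geometric tail gives $\tilde O(mT)=\tilde O(m^2)$ expected bits. No step of the argument depends on how the inputs or starting times are chosen. ∎

### C.4 Proof of Theorem 4.2

**Agreeing on $m-b$ vectors.** We use a standard bit-by-bit reduction to binary agreement. Each worker reliably broadcasts its vector. After accepting $m-b$ vectors, it reliably broadcasts the list of their senders. An index $j$ is *valid* at a worker once that worker has accepted the list of $j$ and all vectors on it. Every honest index eventually becomes valid. An index that is valid at one honest worker eventually becomes valid at all of them.

The workers agree on an index one bit at a time. Each waits for a valid index that extends the agreed prefix, and enters its next bit into Algorithm 4. The output is an honest input, so the longer prefix again extends to an index that becomes valid everywhere.

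After $\lceil\log_2m\rceil$ agreements, all honest workers obtain the same list and the same $m-b$ vectors. The broadcasts cost $O(m^3)$ messages and the agreements cost $\tilde O(m^3)$.

**Training.** Fix $\mathbf x_0\in\mathcal K$.

1. Each worker runs averaged projected SGD on $N$ samples.
2. The workers agree on $m-b$ of the resulting models $\mathbf x_j$, projected onto $\mathcal K$.
3. Each worker draws $N$ fresh samples and scores each $\mathbf x_j$ by the empirical mean of $f(\mathbf x_j;\mathbf z)-f(\mathbf x_0;\mathbf z)$.
4. The workers agree on $m-b$ score vectors. They output the model with the least median score, breaking ties by index.

The protocol is exact by construction. Let $\varepsilon=CGD\sqrt{\log(mN)/N}$ for a large absolute constant $C$. We apply the high-probability online-to-batch bound for SGD (Hazan, 2016), Hoeffding's inequality and a union bound over workers and models. With probability at least $1-1/N$, every honest model has excess loss at most $\varepsilon$ and every honest score has error at most $\varepsilon$.

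Since $m-b>2b$, the agreed models include an honest one, and every median score has error at most $\varepsilon$. The output then has excess loss at most $3\varepsilon$. The failure event contributes at most $GD/N$. ∎

## D Proof of Theorem 4.3

We first show that scheduling alone forces many messages with a small probability. This part builds on the bivalence argument of Fischer, Lynch and Paterson (1985) and the coin-hiding games of Aspnes (1998). We then use corruptions to make that event likely.

Take $m$ large and set
$$r=\lfloor(b-4)/2\rfloor,\qquad\ell=\Big\lfloor\frac r{2\ln(4r^2)}\Big\rfloor,\qquad n=r\ell,\qquad\epsilon=\frac1{4r^2}.$$

### D.1 Prolonging a Fault-Free Execution

A *configuration* lists all states and pending messages after a finite fault-free execution of positive probability. It has *decided* $v$ if some worker has output $v$. By exactness it cannot have decided both values.

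Its *projection off* a set $\mathcal H$ lists the states of the other workers and the pending messages among them, in sending order. The *$\mathcal H$-free run* repeatedly delivers the oldest of these messages. For $|\mathcal H|\le b$, the other workers output almost surely in this run, because $\mathcal H$ could have been corrupted and silenced.

A configuration is *$v$-leaning* if some scheduler reaches decision $v$ from it with probability at least $1/2$. It is *balanced* if it leans both ways.

Configurations with the same projection off $\mathcal H$ share a leaning, namely the more likely outcome of the $\mathcal H$-free run. Consecutive configurations have the same projection off one worker. Hence **every path from a $v$-leaning to a $(-v)$-leaning configuration contains a balanced one.**

**A balanced start.** For binary agreement, change the inputs from all $-1$ to all $+1$, one at a time. The same argument gives a balanced initial configuration.

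For training, take $\mathcal K=[-D/2,D/2]$ and $f(x;z)=Gzx$, where $z\in\{\pm1\}$ and $\Pr[z=1]=\vartheta$. The decision is $+1$ if the output is nonnegative, and $-1$ otherwise. In the fault-free oldest-first run, each decision probability is a countable sum of nonnegative polynomials in $\vartheta$, so it is lower semicontinuous. The two probabilities sum to one, so both are continuous. The accuracy assumption makes the probability of $+1$ greater than $1/2$ at $\vartheta=0$ and less than $1/2$ at $\vartheta=1$. Some $\vartheta$ therefore gives a balanced start.

**Forcing.** A segment of an execution is *spread* if it includes $n$ deliveries among which no sender occurs more than $\ell$ times. A scheduler *advances* if it reaches a balanced configuration at the end of a spread segment. A configuration is *$v$-forcing* if some scheduler, with probability at least $1-\epsilon$, advances or reaches decision $v$ from it. It is *critical* if it is forcing for both values. A configuration that has decided $v$ is $v$-forcing and is not $(-v)$-forcing.

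**Lemma D.1.** *Configurations with the same projection off at most four workers share a forcing value.*

*Proof.* Consider the following game, in which $\mathcal H$ starts as those workers. Each step delivers the oldest message between workers outside $\mathcal H$. After seeing the step, the scheduler may *hide* it by adding the recipient to $\mathcal H$, at most $r$ times in total. A sender joins $\mathcal H$ once $\ell$ of its messages have been delivered. Thus $|\mathcal H|\le4+2r\le b$.

The game ends after $n$ steps, or earlier if no message is available. Its *label* is the more likely outcome of the $\mathcal H$-free run, with ties broken in a fixed way. The game depends only on projections. In particular, its state after hiding a step does not depend on the draws made in that step.

Let $A_v$ be the least achievable probability of not obtaining label $v$. With $j$ steps and $h$ hides left, we claim that for every $\eta>0$,
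$$A_+A_-\le F(h,j):=e^{-\eta h}\cosh^{2j}(\eta/2).$$
This is clear if the game has ended or $h=0$. Otherwise we use induction on $j$, and write $F=F(h,j-1)$.

The two values after hiding the next step have product at most $Fe^\eta$. Choose positive upper bounds $\alpha_\pm$ for them with $\alpha_+\alpha_-=Fe^\eta$. Let $A'_\pm$ be the random values without hiding, and put $x_\pm=\min(1,A'_\pm/\alpha_\pm)$. Then $x_++x_-\le1+x_+x_-\le1+e^{-\eta}$. Hence
$$A_+A_-\le Fe^\eta\,\mathbb Ex_+\,\mathbb Ex_-\le Fe^\eta\Big(\frac{1+e^{-\eta}}2\Big)^2=F\cosh^2(\eta/2),$$
which proves the claim. Taking $\eta=2r/n$ gives $\min_vA_v\le e^{-r/(2\ell)}\le\epsilon$ at the start.

Play for this label $v$, and suppose it is obtained. If the game ended early, $v$ is already decided. Otherwise the segment is spread and ends in a $v$-leaning configuration. Continue with the $\mathcal H$-free run. It either decides $v$ or passes through a balanced configuration. ∎

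**Lemma D.2.** *From a balanced configuration, some scheduler advances with probability at least $1/4$.*

*Proof.* By Lemma D.1, any two configurations reachable from $C$ in at most two steps share a forcing value. There are only two values, so one value $\chi(C)$ is forcing for all of them.

From the balanced start $C$, schedule for decision $-\chi(C)$. With probability at least $1/2$ the value of $\chi$ changes along the way. The first configuration at which it changes is critical.

Now let $C$ be critical and let $e$ be any pending message. Follow the $(-\chi(C))$-forcing scheduler. With probability at least $1-\epsilon$, it advances or makes a step $C'\to C''$ at which $\chi$ changes. In the second case, deliver $e$ if it is still pending. The result is within two steps of $C'$ and one step of $C''$, so it is critical.

Repeat this $n$ times, always choosing $e$ from a sender chosen fewer than $\ell$ times before. Such a message exists. Otherwise the run free of the at most $r$ exhausted senders would be empty, and the critical configuration would have decided.

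The segment is now spread. Its last configuration is critical and leans to some $v$. The $(-v)$-forcing scheduler reaches a balanced configuration with probability at least $1-\epsilon$. The total success probability is at least $\frac12(1-(n+1)\epsilon)\ge\frac14$. ∎

### D.2 Making a Rare Execution Likely

The next lemma is an online form of Marton's (1986) coupling. Closely related attacks appear in Etesami, Mahloujifar and Mahmoody (2020) and in Haitner and Karidi-Heller (2020).

**Lemma D.3.** *Let $\mathsf P$ be the law of the draws in a fault-free execution of bounded length under a fixed scheduler. If $\mathrm{KL}(\mathsf Q\|\mathsf P)\le K$, an adversary with no corruption limit can give the execution law $\mathsf Q$ using at most $7\sqrt{mK}$ corruptions in expectation.*

*Proof.* At a step of worker $i$, let $\pi$ and $\pi'$ be the conditional laws of its draws under $\mathsf P$ and $\mathsf Q$. The adversary keeps a number $\rho_i$, initially 1.

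If $i$ is uncorrupted and draws $\xi$, the adversary keeps the draw with probability $\min\{1,\pi'(\xi)/(\rho_i\pi(\xi))\}$. Otherwise it corrupts $i$ and discards the messages of that step. A newly or previously corrupted worker performs the step with a draw from the law proportional to $(\pi'-\rho_i\pi)_+$. For the final draw $\xi$, the adversary replaces $\rho_i$ by $\min\{1,\rho_i\pi(\xi)/\pi'(\xi)\}$.

By induction, given the final draws so far, the workers are uncorrupted independently with probabilities $\rho_i$. The next draw then has law $\min(\rho_i\pi,\pi')+(\pi'-\rho_i\pi)_+=\pi'$, as required.

Let $L_i(t)$ be the product of the ratios $\pi'/\pi$ over the steps of $i$ up to time $t$. Put $K_i=\mathbb E_{\mathsf Q}\ln L_i(\mathrm{end})$, so that $\sum_iK_i\le K$. Under $\mathsf Q$, the process $\ln L_i$ is a submartingale and $1/L_i$ is a supermartingale. At every stopping time, therefore,
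$$\mathbb E[\ln L_i+1/L_i-1]\le K_i .$$
The function $x+e^{-x}-1$ is nonnegative, and is at least $a^2/3$ when $|x|\ge a$ and $0<a\le1$. Hence $\Pr[\max_t|\ln L_i(t)|\ge a]\le3K_i/a^2$.

At the end, $\rho_i=\min_tL_i(t)/L_i(\mathrm{end})$, so $1-\rho_i\le\min\{1,2\max_t|\ln L_i(t)|\}$. Worker $i$ is thus corrupted with probability at most
$$\int_0^1\min\{1,12K_i/x^2\}\,dx\le7\sqrt{K_i}.$$
Summing over $i$ and applying Cauchy–Schwarz finishes the proof. ∎

**Conclusion.** Let $k$ be the largest integer with $2k+1\le r^2/(784m)$, so $k=\Omega(m)$. By Lemma D.2, some scheduler advances $k$ times with probability at least $4^{-k}$. It does so within some bounded number of steps with probability at least $4^{-k}/2$. Let $\mathsf Q$ be $\mathsf P$ conditioned on that event. Then $\mathrm{KL}(\mathsf Q\|\mathsf P)\le2k+1$.

Run the adversary of Lemma D.3, and abandon the attack if it would exceed $r/2$ corruptions. Afterwards, deliver all messages fairly. The unrestricted attack makes at most $r/4$ corruptions in expectation, so the attack completes with probability at least $1/2$.

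In each spread segment, corrupted senders account for at most $r\ell/2=n/2$ of the $n$ counted deliveries. Excluding start messages, honest workers therefore send at least $kn/2-m=\Omega(m^3/\log m)$ messages with probability at least $1/2$. ∎
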